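# Binary embeddings with nearly orthogonal Gaussian projections: a robust Hurwitz–Radon theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hashes formed by the signs of a structured Gaussian projection from $\mathbb R^n$ to $\mathbb R^k$, and ask how accurate the best structure is at a given reduction factor $\mu=n/k$. Exactly orthogonal rows are known to lower the variance of the angle estimator. We prove that, for large $k$, a matrix with jointly Gaussian entries and isotropic rows can recover the fraction
$$1-\frac1{\log_2\mu+\log_2\log_2(2\mu)+O(1)}$$
of this gain, and no more. The limit holds for every budget of randomness. It is reached with $n$ Gaussian variables and hashing time $O(n\log n)$, whereas $\Psi$-regular matrices recover none of the gain. The proof rests on an entropy inequality for approximately anticommuting matrices. The same inequality gives an exact robust form of the Hurwitz–Radon bound: in any family of Hermitian unitary matrices of order $N$, the mean squared normalized Frobenius norm of an anticommutator is at least $4/(2\log_2N+1)$.

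## 1. Introduction

A binary embedding replaces a vector by the signs of $k$ random projections, so that Hamming distances estimate angles. Choromanska et al. (2016) build the projection from a small pool of Gaussian variables, which are reused across the rows according to a $\Psi$-regular pattern. They treat the resulting dependence as a cost, and bound it through a chromatic number. Their experiments compare six patterns at reduction factors $n/k$ from $1$ to $64$, and find the fully random matrix best overall.

We ask the corresponding design question. *Among all ways of distributing Gaussian variables linearly across the matrix, how accurate is the best one at a given reduction factor?*

The answer depends on how nearly orthogonal the rows can be. By the Hurwitz–Radon theorem, at most $2\log_2n+2$ orthogonal images of one Gaussian vector in $\mathbb R^n$ can be exactly orthogonal to each other. A useful hash has far more rows, so we need a version of that theorem which tolerates errors. It must also involve the ratio $n/k$, since a bound in terms of $n$ alone becomes empty when $k$ and $n$ grow together.

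We prove such a version, and it is optimal up to one constant factor. If the rows have mean squared inner product about $\varepsilon n$, then
$$n/k\ \gtrsim\ \varepsilon\,2^{1/\varepsilon}.$$
A $0$-regular matrix with suitable signs attached to its entries attains this order.

Section 2 reviews earlier work, Section 3 defines the hashes, Section 4 gives the results, and Section 5 concludes. The Supplement contains the entropy argument. The work is theoretical and includes no experiments.

## 2. Related work

Sign hashing with independent rows is due to Charikar (2002). For Toeplitz matrices, Choromanska et al. (2016) bound the variance by that of independent rows plus $(\log k/k^2)^{1/3}$. Dirksen and Stollenwerk (2018) obtain $O(1/k+1/\sqrt n)$ for randomly subsampled circulant matrices with random column signs. Later fast constructions, such as that of Dirksen, Mendelson and Stollenwerk (2022), address the order of the number of bits. Our question concerns the constant in the variance, optimized over all Gaussian structures. This class is essentially the $\mathcal P$-model of Choromanski and Sindhwani (2016).

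Ji et al. (2012) and Choromanski, Rowland and Weller (2017) show that orthogonal rows improve the angle estimator. Their matrices are not jointly Gaussian. Our construction tensors a family of Hurwitz (1923) and Radon (1922) with commuting matrices. This design is known from space–time coding (Karmakar and Rajan, 2009). Our main contribution is the converse, which assumes no algebraic structure.

Consider $m$ Hermitian unitaries whose anticommutators have norm at most $\delta$. Ostrev and Vidick (2018), Slofstra (2018), Regev and Vidick (2019), and Pellegrino and Raposo (2026) prove dimension bounds for such families by comparing them with exact representations. Related rounding theorems are due to Chao et al. (2017) and Chapman, Vidick and Yuen (2023). To our knowledge, these methods need $\delta=O(1/m)$ or smaller to force dimension $2^{\Omega(m)}$. Theorem 4.3 reaches the optimal range $\delta=O(m^{-1/2})$ in normalized Frobenius norm, with the best constant. Several of those works also produce a nearby exact representation or allow non-tracial states, which we do not.

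Theorem 4.3 can be viewed as a matrix analogue of the Motzkin–Straus (1965) form of Turán's theorem. Its proof borrows several ideas:

- the noise semigroup on a Clifford algebra (Gross, 1975);
- the growth of entropy under noise on the cube (Wyner and Ziv, 1973);
- the use of reversibility to control accumulated error (Ball, 1992);
- the use of entropy to bound dimension (Nayak, 1999).

## 3. Hashing mechanism

Throughout, $k\le n$ and $\mu=n/k$. Let $\Lambda=\Lambda(\mu)\ge2$ be the solution of $2^\Lambda=2\Lambda\mu$. Then
$$\Lambda=\log_2\mu+\log_2\log_2(2\mu)+O(1).$$
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\log$ for the natural logarithm.

### 3.1 Structured matrices

**Definition 3.1.** A *Gaussian structured matrix* with budget $t$ is a $k\times n$ matrix $\mathcal P$ with rows $A_1g,\dots,A_kg$. Here $g\sim\mathcal N(0,I_t)$, and the fixed matrices $A_i\in\mathbb R^{n\times t}$ satisfy $A_iA_i^T=I_n$. We put $C_{ij}=A_iA_j^T$.

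This covers every jointly Gaussian matrix with standard Gaussian rows.

In a $\Psi$-regular matrix, the entries of a row are sums over disjoint subsets of the pool, all of one size. Any two rows have at most $\Psi$ variables that occupy the same column in both. After rescaling the rows, which does not change the hash, such a matrix satisfies Definition 3.1 with entrywise nonnegative $A_i$.

We now describe the matrices that will prove near-optimal. Let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices and let $q\ge1$. The $2q-1$ matrices
$$\sigma_z^{\otimes(a-1)}\otimes\sigma_x\otimes I,\qquad \sigma_z^{\otimes(a-1)}\otimes\sigma_y\otimes I\quad(1\le a<q),\qquad \sigma_z^{\otimes(q-1)}$$
are anticommuting Hermitian unitaries of order $2^{q-1}$. Multiply each by $\sqrt{-1}$, add the identity to the list, and identify $\mathbb C$ with $\mathbb R^2$. This gives signed permutation matrices $\gamma_1,\dots,\gamma_{2q}$ of order $2^q$ such that $\gamma_a\gamma_b^T$ is skew-symmetric for $a\ne b$.

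**Definition 3.2.** Let $n\ge2$ be a power of two and $q=\min(\lfloor\Lambda\rfloor,\log_2n)$. For $u\in\mathbb F_2^{\log_2n-q}$, let $T_u$ be the permutation matrix of translation by $u$. A *Clifford–Walsh matrix* is given by
$$A_i=\gamma_{a_i}\otimes T_{u_i},$$
where the $k$ pairs $(a_i,u_i)$ are distinct and each value of $a_i$ occurs at most $\lceil k/(2q)\rceil$ times.

There are enough pairs because $2^q\le2q\mu$. For $i\ne j$, the matrix $C_{ij}=\gamma_{a_i}\gamma_{a_j}^T\otimes T_{u_i+u_j}$ is a signed permutation matrix supported on a perfect matching. It is symmetric if $a_i=a_j$ and skew-symmetric otherwise. So, apart from its signs, $\mathcal P$ is a $0$-regular matrix with budget $t=n$.

**Remark 3.1.** A product $\mathcal Px$ takes time $O(n\log n)$. Arrange $g$ and $x$ as $2^q\times(n/2^q)$ arrays, and apply the Walsh–Hadamard transform in the second index. At each frequency $u$, compute the $2q$ numbers $\langle\gamma_a\hat g_u,\hat x_u\rangle$, at total cost $O(qn)$. Then apply one inverse transform for each $a$.

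### 3.2 Hashing methods

We hash by $h(x)=\operatorname{sign}(\mathcal PUx)$, where the preprocessing $U$ is a random orthogonal matrix independent of $g$. The short and extended pipelines of Choromanska et al. use $U=\mathcal D$ and $U=\mathcal{DHR}$. Here $\mathcal D,\mathcal R$ are random diagonal sign matrices and $\mathcal H$ is the normalized Hadamard matrix. Our lower bounds allow any $U$. Our upper bound uses $U=\Pi\mathcal{DHR}$, where $\Pi$ is an independent uniform permutation matrix.

For vectors $p,r$ at angle $\theta\in(0,\pi)$, put
$$\tilde\theta_{p,r}=\frac1{2k}\|h(p)-h(r)\|_1 .$$
Each row is isotropic, so this estimator has mean $\theta/\pi$, even conditionally on $U$. We measure its quality by
$$V_\theta(\mathcal P,U)=\sup_{\angle(p,r)=\theta}k\operatorname{Var}(\tilde\theta_{p,r}).$$
Set $v_\theta=\theta(\pi-\theta)/\pi^2$ and $b_\theta=\sin^2\theta/\pi^2$. Independent rows give $V_\theta=v_\theta$.

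## 4. Theoretical results

### 4.1 The orthogonality defect

**Definition 4.1.** The *orthogonality defect* of $\mathcal P$ is
$$\varepsilon(\mathcal P)=\frac1{k^2n}\,\mathbb E\|\mathcal{PP}^T-nI_k\|_F^2 .$$

The quadratic form $\langle A_ig,A_jg\rangle$ has mean $\operatorname{tr}C_{ij}$ and variance $n+\operatorname{tr}C_{ij}^2$. Hence $\varepsilon(\mathcal P)=\varepsilon_1+\varepsilon_2$, where
$$\varepsilon_1=1+\frac1{k^2n}\sum_{i,j}\operatorname{tr}C_{ij}^2\in[2/k,2],\qquad \varepsilon_2=\frac1{k^2n}\sum_{i\ne j}(\operatorname{tr}C_{ij})^2 .$$

For a $\Psi$-regular matrix the $C_{ij}$ are entrywise nonnegative, so $\varepsilon_1\ge1$. For a Clifford–Walsh matrix, $C_{ij}^2=I$ if $a_i=a_j$ and $C_{ij}^2=-I$ otherwise. Therefore
$$\varepsilon_2=0,\qquad \varepsilon_1\le\frac2k\Big\lceil\frac k{2q}\Big\rceil\le\frac1{\lfloor\Lambda\rfloor}+\frac2k. \tag{1}$$
When $q=\log_2n$, the last step holds because $k\le2q$.

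### 4.2 Variance of the estimator

**Lemma 4.1.** For every Gaussian structured matrix and every preprocessing,
$$V_\theta\ge v_\theta-\frac{b_\theta}{\mu}\Big(1-\varepsilon_1-\frac{\varepsilon_2}2\Big)-O_\theta(1/n).$$
For a Clifford–Walsh matrix with $U=\Pi\mathcal{DHR}$,
$$V_\theta\le v_\theta-\frac{b_\theta}{\mu}(1-\varepsilon_1)+O(1/n).$$

The idea is that the event "this row separates $p$ from $r$" is an even function of the row. The covariance of two such events is therefore quadratic in $C_{ij}$ to leading order, and the quadratic terms add up to the defect.

*Proof.* Choose orthonormal $e,e'$ so that $p,r$ point along $\pm\sin(\theta/2)e+\cos(\theta/2)e'$, and let $W=U[e,e']$. Almost surely, row $i$ separates $p$ from $r$ exactly when $f(W^TA_ig)=1$, where
$$f(z)=\mathbf 1\{|z_2|<\tan(\theta/2)|z_1|\}.$$
The function $f$ is even. Integration in polar coordinates shows that its Hermite component of degree two is $\frac{\sin\theta}{2\pi}(z_1^2-z_2^2)$.

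Fix $i\ne j$, and put $C=C_{ij}$, $M=W^TCW$ and $Q=W\operatorname{diag}(1,-1)W^T$. By the covariance formula for Hermite expansions (Janson, 1997), the two indicators have conditional covariance
$$\frac{b_\theta}2\operatorname{tr}(QCQC^T)+\mathcal E(M),\qquad \mathcal E(M)=\sum_{l=4,6,\dots}\langle F_l,M^{\otimes l}F_l\rangle . \tag{2}$$
The tensors $F_l$ depend only on $\theta$ and satisfy $\sum_l|F_l|^2\le1$. Thus $\mathcal E$ is continuous on the set of contractions, $|\mathcal E(M)|\le\|M\|^4$, and $\mathcal E(\tau I)\ge0$ for $|\tau|\le1$.

*Lower bound.* Replace the supremum over pairs by the average over a uniformly rotated pair. Then $W$ is a uniform orthonormal frame.

The matrix $Q$ has $\|Q\|_F^2=2$, and its law is invariant under orthogonal conjugation. By irreducibility, it is isotropic in the space of traceless symmetric matrices, which has dimension $(n-1)(n+2)/2$. Taking the trace of the form $Q\mapsto\operatorname{tr}(QCQC^T)$ on that space gives
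$$\frac12\,\mathbb E\operatorname{tr}(QCQC^T)=\frac{(\operatorname{tr}C)^2+\operatorname{tr}C^2-2\|C\|_F^2/n}{(n-1)(n+2)} .$$

Let $\tau=\operatorname{tr}C/n$. Since $\|C\|\le1$, concentration on the sphere gives $\mathbb E\|M-\tau I\|^4=O(n^{-2})$. Consequently, uniformly in $C$, we have both
$$\mathbb E\,\mathcal E(M)\ge-8\tau^4-O(n^{-2})\qquad\text{and}\qquad \mathbb E\,\mathcal E(M)\ge-o_n(1).$$
Use the first bound if $8\tau^2\le b_\theta/4$, and the second otherwise. For $n\ge n_0(\theta)$ this yields $\mathbb E\,\mathcal E(M)\ge-b_\theta\tau^2/4-O(n^{-2})$. The mean of (2) is then at least
$$\frac{b_\theta}{n^2}\Big(\tfrac12(\operatorname{tr}C)^2+\operatorname{tr}C^2\Big)-O(n^{-2}).$$
Sum over $i\ne j$, divide by $k$, and add the diagonal contribution $v_\theta$. Values $n<n_0(\theta)$ are absorbed in the error term.

*Upper bound.* Here $C^T=\sigma C$ with $\sigma=\pm1$, and $\operatorname{tr}C^2=\sigma n$. Absorb $\Pi\mathcal D$ into $C$, so that $W$ has columns $x=\mathcal{HR}e$ and $y=\mathcal{HR}e'$. Now $C$ is supported on a uniform perfect matching $a\leftrightarrow a'$, with independent random signs on its edges. Put $\Delta=\sum_aQ_{aa}^2$. Averaging over the signs and then the matching gives
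$$\mathbb E\operatorname{tr}(QCQC^T)=\mathbb E\sum_a\big(Q_{aa}Q_{a'a'}+\sigma Q_{aa'}^2\big)=\mathbb E\,\frac{-\Delta+\sigma(2-\Delta)}{n-1}\le\frac{2\sigma}{n-1}.$$

Given $x,y$ and the matching, each entry of $M$ is a Rademacher sum of variance at most $2\sum_a(x_a^4+y_a^4)$. Khintchine's inequality gives $\mathbb Ex_a^8,\mathbb Ey_a^8=O(n^{-4})$, and hence $\mathbb E\|M\|^4=O(n^{-2})$. So the mean of (2) is at most $b_\theta\operatorname{tr}C^2/n^2+O(n^{-2})$ for every pair $p,r$. Sum as before. ∎

**Remark 4.1.** Uniformly random orthonormal rows give $V_\theta=v_\theta-b_\theta/\mu+O(1/n)$. Indeed, the spherical harmonic component of $f$ of degree two has squared norm $b_\theta(n+2)/n$. Averaging over orthogonal directions multiplies it by $-1/(n-1)$, and multiplies the higher even components by at most $3/(n^2-1)$ in absolute value. We call $b_\theta/\mu$ the *orthogonal gain*.

### 4.3 Optimal structured hashing at a given reduction factor

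It remains to bound the defect from below. We outline the method before stating the results.

- A small $\varepsilon_1$ means that the matrices $A_i$, placed in symmetric block form, nearly anticommute on average.
- We multiply these matrices at random for time $s$, and follow the entropy of the second-moment operator of the product.
- A self-adjoint operator $\Phi$ tests the anticommutation relations. Its expectation decays no faster than $e^{-\varepsilon_1s}$.
- The operator $\Phi$ is a sum of commutators of the steps of the walk, so a large expectation forces the entropy to grow. The total growth is about $2/\varepsilon_1$ bits.
- The walk starts with entropy about $\log k$, while $\|\Phi\|_F^2$ is only of order $n^2/k$. Truncating the entropy at a moving level lets this norm replace the dimension, which produces the ratio $n/k$.

**Theorem 4.1.** Every Gaussian structured matrix, whatever its budget, satisfies
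$$\varepsilon_1\,2^{1/\varepsilon_1}\le540\,(\mu+\varepsilon_2).$$

Only the constant can be improved. For $q\ge2$ and $\mu=2^q/(2q)$, a Clifford–Walsh matrix with $n\ge 2^q$ has $\varepsilon_1=1/q$ and $\varepsilon_2=0$, so the left side equals $2\mu$.

The answer to our question follows.

**Theorem 4.2.** Let $k\le n$ and $\theta\in(0,\pi)$.

(a) Every Gaussian structured matrix has $\varepsilon(\mathcal P)\ge1/(\Lambda+12)$. With any preprocessing,
$$V_\theta\ge v_\theta-\frac{b_\theta}\mu\Big(1-\frac1{\Lambda+12}\Big)-O_\theta(1/n).$$

(b) If $n$ is a power of two, a Clifford–Walsh matrix has $\varepsilon(\mathcal P)\le1/\lfloor\Lambda\rfloor+2/k$. With $U=\Pi\mathcal{DHR}$,
$$V_\theta\le v_\theta-\frac{b_\theta}\mu\Big(1-\frac1{\lfloor\Lambda\rfloor}\Big)+O(1/n).$$

(c) Every $\Psi$-regular matrix, with any preprocessing, has $V_\theta\ge v_\theta-O_\theta(1/n)$.

*Proof.* Parts (b) and (c) follow from Lemma 4.1 and Section 4.1. For (a), it suffices to show $\varepsilon_1+\varepsilon_2/2\ge1/(\Lambda+12)$. This is clear if $\varepsilon_2>1$. Otherwise write $1/\varepsilon_1=\Lambda+y$, where we may assume $y\ge0$. Theorem 4.1 gives
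$$\frac{2^{\Lambda+y}}{\Lambda+y}\le1080\,\mu=540\,\frac{2^\Lambda}\Lambda .$$
Hence $2^y\le540(1+y/2)$, which forces $y<12$. ∎

The error terms are an $O_\theta(1/k)$ fraction of the orthogonal gain. Up to this error, the construction recovers $3/4$ of the gain at $\mu=2$ and $7/8$ at $\mu=16$. Erasing its signs leaves the budget and the $\mathcal P$-chromatic number unchanged, but by (c) it removes the gain.

When only the dimension is to be bounded, the entropy argument loses nothing.

**Theorem 4.3.** Any Hermitian unitary matrices $X_1,\dots,X_m$ of order $N$ satisfy
$$\frac1{m^2}\sum_{i,j=1}^m\frac1N\|X_iX_j+X_jX_i\|_F^2\ \ge\ \frac4{2\log_2N+1}.$$
Equality is attained whenever $N$ is a power of two and $2\log_2N+1$ divides $m$.

**Corollary 4.1.** If $\|X_iX_j+X_jX_i\|_F^2\le\delta^2N$ on average over $i\ne j$, then
$$2\log_2N+1\ge\frac{4m}{4+(m-1)\delta^2}.$$

This follows because each diagonal term in Theorem 4.3 equals $4$. At $\delta=0$ it is the classical bound $m\le2\log_2N+1$.

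## 5. Conclusions

At reduction factor $\mu$, the best Gaussian structure misses a fraction $1/(\Lambda(\mu)+O(1))$ of the orthogonal gain. A signed $0$-regular matrix with linear budget achieves this, and a larger budget can change only the $O(1)$ term. We have not determined that term, and the constant $540$ is not optimized.

---

# Supplementary Material

## 6. Proof of Theorem 4.1

We begin with three lemmas, stated in a setting that also covers Theorem 4.3.

Let $\mathcal A$ be a unital $*$-algebra of complex matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}X^*Y$. We write $\operatorname{Tr}$ for the trace of an operator acting on $\mathcal A$. Let $\Gamma$ be a Hermitian unitary with $\Gamma\mathcal A\Gamma=\mathcal A$. Call $Y$ *even* if $\Gamma Y\Gamma=Y$, and *odd* if $\Gamma Y\Gamma=-Y$.

Suppose that $B_0,\dots,B_k\in\mathcal A$ are Hermitian and satisfy the following conditions:

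- $\sum_{i=0}^kB_i^2=I$;
- $B_1,\dots,B_k$ are odd and not all zero;
- $B_0$ is even, and $B_0YB_0=0$ for every odd $Y$.

For odd Hermitian $Y$, define operators on $\mathcal A$ by
$$L_YX=YX,\qquad R_YX=\Gamma X\Gamma Y.$$
Direct calculation gives
$$L_Y^*=L_Y,\qquad R_Y^*=-R_Y,\qquad L_YR_{Y'}=-R_{Y'}L_Y,\qquad R_{Y'}R_YX=-XYY'. \tag{3}$$
Put $L_i=L_{B_i}$ and $R_i=R_{B_i}$ for $i\ge1$, and let $L_0X=B_0X$ and $R_0X=XB_0$. Then $\sum_{i\ge0}L_i^*L_i=\sum_{i\ge0}R_i^*R_i=\mathrm{Id}$. Define
$$\Phi=\sum_{i=1}^kL_iR_i,\qquad \mathcal T(O)=\frac12\sum_{i=0}^k\big(L_iOL_i^*+R_iOR_i^*\big).$$

By (3), $\Phi$ is self-adjoint, and by Cauchy–Schwarz, $\|\Phi\|\le1$. On odd elements, $\Phi Y=-\sum_{i\ge1}B_iYB_i$. The map $\mathcal T$ acts on operators on $\mathcal A$. It is positive, unital, trace preserving and self-adjoint.

A *state* is a positive semidefinite operator on $\mathcal A$ of trace one. Any state $\rho_0$ generates a flow of states
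$$\rho_s=e^{s(\mathcal T-1)}\rho_0 .$$
Finally, put
$$D=\sum_{j\ge1}\operatorname{tr}B_j^2,\qquad \omega=\frac1D\sum_{j\ge1}|B_j\rangle\langle B_j|,\qquad \epsilon=1-\operatorname{Tr}(\omega\Phi).$$

The first lemma shows that the expectation of $\Phi$ decays slowly.

**Lemma 6.1.**

(a) If $\rho_0=\omega$ and $\epsilon\le1$, then $\operatorname{Tr}(\rho_s\Phi)\ge(1-\epsilon)e^{-\epsilon s}$.

(b) If $B_0=0$ and $\rho_0=|I\rangle\langle I|/\operatorname{tr}I$, then $\operatorname{Tr}(\rho_s\Phi)\ge e^{-\epsilon s}$.

*Proof.* Let $Y,Y'$ be odd and Hermitian. For $i\ge1$, (3) gives
$$L_iL_YR_{Y'}L_i^*=-L_{B_iYB_i}R_{Y'},\qquad R_iL_YR_{Y'}R_i^*=-L_YR_{B_iY'B_i}.$$
For $i=0$ both left sides vanish, since $B_0YB_0=B_0Y'B_0=0$. Thus
$$\mathcal T(L_YR_{Y'})=\tfrac12\big(L_{\Phi Y}R_{Y'}+L_YR_{\Phi Y'}\big).$$
It follows that $e^{s(\mathcal T-1)}(\Phi)=\sum_{i\ge1}L_{Y_i}R_{Y_i}$, where $Y_i=e^{s(\Phi-1)/2}B_i$. Since $\mathcal T$ is self-adjoint,
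$$\operatorname{Tr}(\rho_s\Phi)=\sum_{i\ge1}\operatorname{Tr}(\rho_0L_{Y_i}R_{Y_i}).$$

In case (b), $D=\operatorname{tr}I$ and $\operatorname{Tr}(\rho_0L_YR_Y)=\langle Y,Y\rangle/D$. The sum therefore equals $\operatorname{Tr}(\omega e^{s(\Phi-1)})$, and Jensen's inequality gives the claim.

In case (a), $\operatorname{Tr}(\omega L_YR_Y)=\langle Y,\Phi Y\rangle/D$, so the sum equals $\operatorname{Tr}(\omega\Phi e^{s(\Phi-1)})$. Put $\kappa=1-\epsilon\ge0$. For every real $\lambda$,
$$\lambda\big(e^{s(\lambda-\kappa)}-1\big)\ge s\kappa(\lambda-\kappa).$$
For $\lambda\ge0$ this follows from $e^y-1\ge y$. For $\lambda<0$ the left side is nonnegative and the right side is nonpositive. Integrate against the spectral distribution of $\Phi$ in the state $\omega$, which has mean $\kappa$. We get $\operatorname{Tr}(\omega\Phi e^{s(\Phi-\kappa)})\ge\kappa$, as required. ∎

Fix $s$ and an orthonormal eigenbasis of $\rho_s$, with eigenvalues $u_a$. In this basis let
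$$w_{ab}=\frac12\sum_{i=0}^k\big(|(L_i)_{ab}|^2+|(R_i)_{ab}|^2\big).$$
The matrix $(w_{ab})$ is symmetric, its rows sum to one, and $(\mathcal T\rho_s)_{aa}=\sum_bw_{ab}u_b$.

**Lemma 6.2.** For all real numbers $f_a$,
$$\sum_af_a\Phi_{aa}\le\frac12\sum_{a,b}w_{ab}|f_a-f_b|.$$

*Proof.* By (3), $\Phi=\frac12\sum_{i\ge1}(L_iR_i-R_iL_i)$. The left side therefore equals
$$\frac12\sum_{i\ge1}\sum_{a,b}(f_a-f_b)(L_i)_{ab}(R_i)_{ba}.$$
Apply $|zz'|\le(|z|^2+|z'|^2)/2$. ∎

For $\eta>0$, define the *entropy truncated at level $\eta$* by
$$S(s,\eta)=\operatorname{Tr}\phi_\eta(\rho_s),\qquad \phi_\eta(u)=-\int_0^u\log\max(y,\eta)\,dy .$$
It is continuously differentiable in $(s,\eta)$, and
$$\eta\,\partial_\eta S=-\sum_a\min(u_a,\eta),\qquad -\log(\operatorname{Tr}\rho_s^2+\eta)\le S\le-\log\eta. \tag{4}$$
The lower bound follows from $\phi_\eta(u)\ge-u\log(u+\eta)$ and Jensen's inequality.

For $0<\xi<1$, put
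$$\ell(\xi)=\log\frac{1+\xi}{1-\xi},\qquad \alpha(\xi)=\ell(\xi)+\frac{2\xi}{1-\xi^2},\qquad \beta(\xi)=\frac{2\xi^2}{1-\xi^2}.$$
Then $\beta\le\alpha\le4\xi/(1-\xi^2)$ and $\alpha\xi-\beta=\xi\ell(\xi)$.

**Lemma 6.3.** If $\operatorname{Tr}(\rho_s\Phi)\ge\xi\in(0,1)$, then
$$\partial_sS(s,\eta)\ \ge\ \xi\ell(\xi)+\beta(\xi)\sum_{a:\,u_a\le\eta}u_a-\alpha(\xi)\sqrt{2\eta}\,\|\Phi\|_F .$$

*Proof.* We have
$$\partial_sS=\operatorname{Tr}\big(\phi_\eta'(\rho_s)(\mathcal T\rho_s-\rho_s)\big)=\frac12\sum_{a,b}w_{ab}(u_a-u_b)\log\frac{\max(u_a,\eta)}{\max(u_b,\eta)} .$$
The function $y\ell(y)$ is convex, and its tangent at $\xi$ is $\alpha y-\beta$. Taking $y=(u-v)/(u+v)$ gives
$$(u-v)\log(u/v)\ge\alpha(u-v)-\beta(u+v)\qquad(u\ge v>0). \tag{5}$$

Let $f(u)=(u-2\eta)_+$ and $\bar u=u\mathbf 1\{u>\eta\}$. We claim that for $u\ge v\ge0$,
$$(u-v)\log\frac{\max(u,\eta)}{\max(v,\eta)}\ge\alpha\big(f(u)-f(v)\big)-\beta(\bar u+\bar v). \tag{6}$$
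There are three cases.

- If $u\le2\eta$, the right side is nonpositive.
- If $v>\eta$, use (5) and $f(u)-f(v)\le u-v$.
- If $v\le\eta$ and $u>2\eta$, the left side is at least $(u-\eta)\log(u/\eta)$. By (5) and $\beta\le\alpha$, this is at least $\alpha(u-2\eta)-\beta u$.

Summing (6) and applying Lemma 6.2, we obtain
$$\partial_sS\ge\alpha\sum_af(u_a)\Phi_{aa}-\beta\Big(1-\sum_{u_a\le\eta}u_a\Big).$$
Now $u-f(u)=\min(u,2\eta)$, and $\sum_a\min(u_a,2\eta)^2\le2\eta$. By Cauchy–Schwarz,
$$\sum_af(u_a)\Phi_{aa}\ge\xi-\sqrt{2\eta}\,\|\Phi\|_F .$$
The identity $\alpha\xi-\beta=\xi\ell(\xi)$ completes the proof. ∎

We now prove Theorem 4.1.

**Step 1: the matrices.** Let $\mathcal A$ consist of all complex matrices of order $n+t$, let $\Gamma=I_n\oplus(-I_t)$, and put
$$B_i=\frac1{\sqrt k}\begin{pmatrix}0&A_i\\A_i^T&0\end{pmatrix},\qquad B_0=0\oplus\Big(I_t-\frac1k\sum_iA_i^TA_i\Big)^{1/2}.$$
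Each $A_i^TA_i$ is a projection, so $B_0$ is well defined. The three conditions on the $B_i$ hold, and
$$D=2n,\qquad \operatorname{tr}(B_iB_j)=\frac2k\operatorname{tr}C_{ij},\qquad \operatorname{tr}(B_iB_jB_iB_j)=\frac2{k^2}\operatorname{tr}C_{ij}^2 .$$
In particular $\epsilon=\varepsilon_1$.

Put $\nu=\mu+\varepsilon_2\ge1$. Since $\Phi^2X=\sum_{i,j\ge1}B_iB_jXB_jB_i$,
$$\|\Phi\|_F^2=\sum_{i,j\ge1}(\operatorname{tr}B_iB_j)^2=4n\nu,\qquad \operatorname{Tr}\omega^2=\frac{4n\nu}{D^2}=\frac\nu n. \tag{7}$$
Neither quantity involves the budget $t$.

On $[1/12,2]$, the convex function $\epsilon2^{1/\epsilon}$ is at most $2^{12}/12<540$. We may therefore assume $\epsilon<1/12$.

**Step 2: a moving truncation level.** Start the flow at $\rho_0=\omega$, and let $\xi(s)=(1-\epsilon)e^{-\epsilon s}$. By Lemma 6.1(a), Lemma 6.3 applies with this $\xi$.

Let $Z\ge1$ be a random variable with $\mathbb P(Z\ge z)=z^{-2/3}$ for $z\ge1$. Then $\mathbb E\sqrt Z=4$, and for all $u,c>0$,
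$$\mathbb E\min(u,cZ)\le3u\,\mathbb P(u\le cZ). \tag{8}$$
This is clear if $u\le c$. If $u=cy$ with $y>1$, the two sides are $c(3y^{1/3}-2)$ and $3cy^{1/3}$.

Set
$$\eta_*=\frac{\epsilon}{70^2\|\Phi\|_F^2},\qquad \eta(s)=Z\,\eta_*\,\big(1-\xi(s)^2\big)^{1/(3\epsilon)} .$$
Then $\eta'/\eta=\beta(\xi)/3$. By (4) and Lemma 6.3,
$$\frac d{ds}S(s,\eta(s))\ge\xi\ell(\xi)-\alpha\sqrt{2\eta}\,\|\Phi\|_F+\beta\sum_a\Big(u_a\mathbf 1\{u_a\le\eta\}-\tfrac13\min(u_a,\eta)\Big).$$
The eigenvalues $u_a$ do not depend on $Z$, so by (8) the last sum has nonnegative expectation. Integrating over $[0,T]$ and averaging over $Z$ gives
$$\mathbb E\big[S(T,\eta(T))-S(0,\eta(0))\big]\ge\int_0^T\Big(\xi\ell(\xi)-4\alpha\sqrt{2\eta_*}\,\|\Phi\|_F\,(1-\xi^2)^{1/(6\epsilon)}\Big)ds. \tag{9}$$

**Step 3: the two integrals.** Substitute $ds=-d\xi/(\epsilon\xi)$. Since $\int_0^1\ell=2\log2$ and $\ell(\xi)\le\log\frac2{1-\xi}$,
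$$\int_0^\infty\xi\ell(\xi)\,ds=\frac1\epsilon\int_0^{1-\epsilon}\ell(\xi)\,d\xi\ge\frac{2\log2}\epsilon-\log\frac{2e}\epsilon .$$
For the subtracted term, use $\alpha\le4\xi/(1-\xi^2)$ and $\frac1{6\epsilon}-1\ge\frac1{12\epsilon}$. Its integral is at most
$$\frac{16\sqrt{2\eta_*}\,\|\Phi\|_F}{\epsilon}\int_0^\infty e^{-\xi^2/(12\epsilon)}\,d\xi=\frac{16\sqrt{6\pi}}{70}<1 .$$

**Step 4: conclusion.** By (4), and because $\eta(0)\le\eta(T)$ and $Z\ge1$,
$$S(T,\eta(T))-S(0,\eta(0))\le\log\frac{\operatorname{Tr}\omega^2+\eta(0)}{\eta(T)}\le\log\Big(1+\frac{\operatorname{Tr}\omega^2}{\eta_*(1-\xi(T)^2)^{1/(3\epsilon)}}\Big).$$
By (7), $\operatorname{Tr}\omega^2/\eta_*=19600\,\nu^2/\epsilon$. Letting $T\to\infty$ in (9) yields
$$1+\frac{19600\,\nu^2}\epsilon\ge\frac{\epsilon}{2e^2}\,4^{1/\epsilon}.$$
Hence $\epsilon^24^{1/\epsilon}\le2e^2\cdot19601\,\nu^2<(540\,\nu)^2$, which proves Theorem 4.1. ∎

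## 7. Proof of Theorem 4.3

Let $\mathcal A$ consist of the matrices $X\otimes I_2+X'\otimes\sigma_x$, with $X,X'$ of order $N$. It has dimension $2N^2$. In the setting of Section 6, take
$$\Gamma=I_N\otimes\sigma_z,\qquad B_0=0,\qquad B_i=m^{-1/2}X_i\otimes\sigma_x\quad(1\le i\le m).$$
Then
$$\epsilon=1+\frac1{m^2N}\sum_{i,j}\operatorname{tr}(X_iX_jX_iX_j)=\frac1{2m^2N}\sum_{i,j}\|X_iX_j+X_jX_i\|_F^2>0 .$$

Start the flow as in Lemma 6.1(b). Integrate Lemma 6.3 with $\xi=e^{-\epsilon s}$ over an interval $[s_0,T]\subset(0,\infty)$, keeping $\eta$ fixed.

As $\eta\to0$, the error term vanishes and $S(s,\eta)$ tends to $1-\operatorname{Tr}(\rho_s\log\rho_s)$. This limit lies between $1$ and $1+\log(2N^2)$. Letting $s_0\to0$ and $T\to\infty$, we obtain
$$\log(2N^2)\ge\int_0^\infty e^{-\epsilon s}\ell(e^{-\epsilon s})\,ds=\frac{2\log2}\epsilon .$$
Thus $2\epsilon\ge4/(2\log_2N+1)$, which is the stated inequality.

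For equality, let $N=2^j$. Take the $2j+1$ anticommuting Hermitian unitaries of order $N$ from Section 3.1, and repeat each equally often. A fraction $1/(2j+1)$ of the ordered pairs contribute $4$, and the others contribute $0$. ∎
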